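# A Short Proof of the Multi-Unit Prophet Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with $k$ identical units faces a finite sequence of independent nonnegative bids with known distributions, and must accept or reject each bid on arrival. Let $\beta_k$ be the worst-case ratio between the expected sum of the $k$ largest bids and the expected sum accepted by the best online policy. Hajiaghayi, Kleinberg, and Sandholm showed that $1+\sqrt{1/(512k)}\le\beta_k\le 1+\sqrt{8\ln(k)/k}$ for large $k$. We give a short, self-contained proof that

$$1+\sqrt{\frac1{27k}}\;\le\;\beta_k\;\le\;1+\frac{2}{\sqrt{k+1}-1}$$

for every $k\ge1$, which implies their theorem. The order $1/\sqrt k$ was already known, and our contribution is the proof. The upper bound is a single induction on the number of bidders, with no concentration inequality, random walk, or linear program. It yields deterministic posted prices in closed form. Unlike the price in the original mechanism, these prices vary over time.

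## Introduction

A seller of tickets, advertising slots, or server time must often answer each customer before meeting the next. A unit sold now is unavailable to a later customer who values it more, while a unit held back may never be sold. Prophet inequalities measure the cost of this uncertainty by comparing the seller with a prophet who sees every bid in advance.

Hajiaghayi, Kleinberg, and Sandholm (2007) brought these inequalities into online mechanism design. Their central result on the subject, Theorem 7 of their paper, says that for independent bids the prophet's relative advantage vanishes as the supply grows, and it bounds the rate from both sides.

The usual proofs of such results fix a selling rule and then study the distribution of the number of units sold. In this paper we avoid studying that distribution. We write down a lower bound on the value of the remaining inventory, price each unit by the amount that its sale would lower the bound, and check one step.

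### Setting

The bids $x_1,\ldots,x_n$ are independent nonnegative random variables, revealed in that order. The seller knows $n$ and the distribution of each bid. A *policy* with $k$ units accepts at most $k$ bids, and its decision about bid $i$ is a function of $x_1,\ldots,x_i$. Equivalently, it is a sequence of stopping rules $\tau_1<\cdots<\tau_k$, where any number of them may equal $\infty$ to indicate unsold units. The *value* of a policy is the expected sum of the accepted bids.

Let $M_k$ be the expected sum of the $k$ largest bids (of all bids, if $n<k$). Define $\beta_k$ as the smallest constant such that every instance has a policy with $k$ units and value at least $M_k/\beta_k$. We may assume that all bids have finite means, since otherwise accepting one fixed bid already has infinite value. We write $a^+=\max\{a,0\}$.

### Our contributions

We prove Theorem 7 of (Hajiaghayi, Kleinberg, & Sandholm 2007) in a stronger form, relying on no earlier result about prophet inequalities.

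The main step concerns an arbitrary allocation plan, which may use hindsight. If the plan leaves $d\ge0$ units unused on average, then some online policy obtains a fraction $d/(d+1)$ of its value. This statement can be proved directly by induction, and to our knowledge that observation is new. Applying it to a slightly scaled-down copy of the prophet's allocation gives the upper bound, without the original logarithmic factor.

For the lower bound, whose proof the original paper omits, we adjust that paper's example so that the seller's loss is bounded below by an absolute deviation of a binomial variable. The rest of that argument is standard.

### Prior work on prophet inequalities

The equality $\beta_1=2$ is due to Krengel, Sucheston, and Garling (Krengel & Sucheston 1978). For large $k$, the shortest earlier argument we know is the fixed-price proof of (Hajiaghayi, Kleinberg, & Sandholm 2007), later refined in (Chawla, Devanur, & Lykouris 2020). One chooses a price, splitting ties at random, so that expected demand is about $k-\sqrt{2k\ln k}$. One then compares the bids that clear this price with the prophet's choices, and bounds the probability of selling out by a Chernoff bound. Our proof needs neither the calibrated price nor the tail bound, which is the source of the logarithm.

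Alaei (2014) removed the logarithm. He obtained a fraction $1-1/\sqrt{k+3}$ of $M_k$ by tracking the full distribution of the number of sales. Alaei, Hajiaghayi, and Liaghat (2012) reached the same fraction by analyzing a dynamic program through linear programming duality. Jiang, Ma, and Zhang (2022) determined the best constant against plans that respect the supply only in expectation.

Several other routes to the order $1/\sqrt k$ are known. Azar, Kleinberg, and Weinberg (2014) and Dinev and Weinberg (2023) use random walks, and Dughmi, Livanos, and Nuti (2026) give a single-sample version of the latter scheme. Aminian, Niazadeh, and Nuti (2026) maintain a simulated allocation drawn from a maximum-entropy distribution. Several of these works, including Alaei's, have better constants than ours.

The closest in aim is (Dinev & Weinberg 2023). Their Proposition 4.2 also turns $d$ spare units into a guarantee, namely $1-2/(d-1)$ for each bidder. Its proof identifies rejections with record heights of a random walk, reverses time, and applies optional stopping. For the purpose of bounding $\beta_k$, our Lemma 2 replaces that analysis.

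We borrow three familiar ideas. Pricing a unit at the difference between two continuation values is ordinary backward induction. Describing the prophet by allocation probabilities, and using them to bound each bidder's surplus linearly, is the ex ante approach of (Alaei 2014; Alaei, Hajiaghayi, & Liaghat 2012). Scaling those probabilities down to leave spare capacity is standard in online rounding (Feldman, Svensson, & Zenklusen 2016).

## Prophet inequalities

A *plan* is a sequence of random variables $z_1,\ldots,z_n$ with values in $[0,1]$. We think of $z_i$ as the fraction of a unit given to bidder $i$. The $z_i$ may depend on one another and on all of the bids. Our only way of comparing a price $p$ with a plan is the pointwise inequality

$$(x-p)^+\ \ge\ z\,(x-p)\qquad\text{for } z\in[0,1]. \tag{1}$$

### Example: the case $k=1$

The classical bound $\beta_1\le2$ illustrates the method, although we will not need it later. We claim that for every plan, some policy with one unit has value at least

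$$\frac{\sum_i\mathbb E(x_iz_i)}{1+\sum_i\mathbb E(z_i)}.$$

This is trivial for $n=0$. For $n\ge1$, call the denominator $D$, and let $p$ be the corresponding ratio for bidders $2,\ldots,n$. Accept the first bid if $x_1>p$, and otherwise continue by induction. By independence and (1), the value is at least

$$p+\mathbb E\big((x_1-p)^+\big)\ \ge\ p+\frac{\mathbb E(x_1z_1)-p\,\mathbb E(z_1)}{D}\ =\ \frac{\sum_i\mathbb E(x_iz_i)}{D}.$$

Taking $z_i$ to be the indicator that the prophet chooses bid $i$ gives $\beta_1\le 2$.

### Selling more than one unit

**Theorem 1.** *For independent nonnegative bids and every integer $k\ge1$,*

$$1+\sqrt{\frac1{27k}}\;\le\;\beta_k\;\le\;1+\frac{2}{\sqrt{k+1}-1}.$$

*In particular, $1+\sqrt{1/(512k)}\le\beta_k\le1+\sqrt{8\ln(k)/k}$ for all $k\ge4$.*

The second assertion follows from the first because, for $k\ge4$,

$$\frac{2\sqrt k}{\sqrt{k+1}-1}=2\sqrt{1+\tfrac1k}+\tfrac2{\sqrt k}\ \le\ \sqrt5+1\ <\ \sqrt{8\ln 4}.$$

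For the upper bound, define the *slack* of a plan with respect to $k$ units to be

$$s=k+1-\sum_{i}\mathbb E(z_i).$$

**Lemma 2.** *Let the bids be independent and nonnegative with finite means, and let $k\ge0$ be an integer. If a plan has slack $s>0$, then some policy with $k$ units has value at least*

$$\Big(1-\frac1s\Big)\sum_i\mathbb E(x_iz_i).$$

*Proof.* We use induction on $n$, for all $k$ simultaneously. If $n=0$ or $s\le1$, the bound is at most zero and we sell nothing. Otherwise $s>1$, so $k\ge1$. Put

$$t=s+\mathbb E(z_1),\qquad W=\sum_{i\ge2}\mathbb E(x_iz_i).$$

The plan $z_2,\ldots,z_n$ has slack $t$ with $k$ units, and slack $t-1>0$ with $k-1$ units. By induction, there are corresponding policies for bidders $2,\ldots,n$ with values at least $(1-\frac1t)W$ and $(1-\frac1{t-1})W$. Let $p$ be the difference between these two guarantees:

$$p=\frac{W}{t(t-1)}.$$

Accept the first bid if and only if $x_1>p$, and then follow the policy for the number of units that remain. Since $x_1$ is independent of the later bids, the resulting value is at least

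$$\Big(1-\frac1t\Big)W+\mathbb E\big((x_1-p)^+\big). \tag{2}$$

Apply (1) with $z=(1-\frac1s)z_1$, and use $\mathbb E(z_1)=t-s$ and $1<s\le t$:

$$
\begin{aligned}
\mathbb E\big((x_1-p)^+\big)
&\ge\Big(1-\frac1s\Big)\big(\mathbb E(x_1z_1)-(t-s)\,p\big)\\
&=\Big(1-\frac1s\Big)\mathbb E(x_1z_1)-\frac{s-1}{t-1}\Big(\frac1s-\frac1t\Big)W\\
&\ge\Big(1-\frac1s\Big)\mathbb E(x_1z_1)-\Big(\frac1s-\frac1t\Big)W.
\end{aligned}
$$

Hence (2) is at least $(1-\frac1s)\big(\mathbb E(x_1z_1)+W\big)$, as required. □

*Proof of the upper bound in Theorem 1.* Let $r=\sqrt{k+1}$. Set $z_i=r/(r+1)$ if $x_i$ is among the $k$ largest bids, ordering equal bids by index, and set $z_i=0$ otherwise. Then $\sum_i z_i\le kr/(r+1)=r^2-r$, so the slack is at least $r$. Lemma 2 gives a policy with value at least

$$\Big(1-\frac1r\Big)\frac{r}{r+1}\,M_k=\frac{r-1}{r+1}\,M_k .$$

Thus $\beta_k\le1+2/(r-1)$. □

*Proof of the lower bound in Theorem 1.* Let the first $k$ bids equal $1$, and let the next $k$ bids be independent and uniform on $\{0,2\}$. Let $N$ be the number of bids equal to $2$. The prophet receives $k+N$, so $M_k=3k/2$.

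The first $k$ bids are deterministic, so any policy keeps some fixed number $b$ of units for the remaining bids. It then receives at most

$$k-b+2\min\{N,b\}=k+N-|N-b|.$$

Let $S=2N-k$, a sum of $k$ independent uniform signs. Since $N$ and $k-N$ have the same distribution,

$$2\,\mathbb E|N-b|=\mathbb E\big(|N-b|+|k-N-b|\big)\ \ge\ \mathbb E|S|.$$

We have $\mathbb E(S^2)=k$ and $\mathbb E(S^4)=3k^2-2k\le3k^2$. Hölder's inequality, in the form $(\mathbb E S^2)^3\le(\mathbb E|S|)^2\,\mathbb E(S^4)$, therefore gives $\mathbb E|S|\ge\sqrt{k/3}$. So every policy has value at most

$$\frac{3k}{2}-\frac12\sqrt{\frac k3}=\Big(1-\frac1{\sqrt{27k}}\Big)M_k,$$

and $\beta_k\ge1+1/\sqrt{27k}$. □

### The resulting mechanism

Unrolling the induction gives a posted-price mechanism. It needs only the $2n$ numbers $q_i=\mathbb E(z_i)$ and $w_i=\mathbb E(x_iz_i)$, for the plan used in the upper bound. Suppose that $u$ units remain when bidder $i$ arrives. If $u\le\sum_{j\ge i}q_j$, the seller closes the sale. Otherwise the seller posts the price

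$$p_i=\frac{\sum_{j>i}w_j}{d\,(d+1)},\qquad\text{where } d=u-\sum_{j>i}q_j,$$

and sells if $x_i>p_i$.

The calculation in Lemma 2 also explains the factor $1-1/s$. Imagine following the plan, but turning the current bidder away with probability $1/s$. The slack then becomes $t-1$ with probability $(1-1/s)(t-s)$, and $t$ otherwise. The calculation shows that the expected reciprocal of the new slack is at most $1/s$. The next bidder is therefore, on average, no more likely to be turned away than the current one.

## Conclusions and open problems

For independent bids, the estimate $\beta_k=1+\Theta(1/\sqrt k)$ follows from one induction and one example. Lemma 2 uses independence only to separate the first bid from the later ones, and its final estimate is just $s-1\le t-1$.

This simplicity has two costs. First, our upper bound is $1+(2+o(1))/\sqrt k$, whereas Alaei's is $1+(1+o(1))/\sqrt k$. It would be interesting to find an equally short induction that attains the better constant.

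Second, our prices can fall over time. With the arrival order fixed, the mechanism is truthful about values, since no bidder's price depends on her own bid. However, we do not claim the temporal strategyproofness of the original fixed-price mechanism, a property separate from the bounds on $\beta_k$. Can a similar induction attain the order $1/\sqrt k$ with prices that never decrease?
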